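\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\ER}{Erd\H{o}s--R\'enyi}

\title{Partial Matching of Sparse Random Geometric Graphs:\\ A Sharp Seedless Threshold and Near-Optimal Learned Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph neural networks (GNNs) for seeded graph matching are applied to meshes, but the theory of graph matching mostly concerns dense or locally tree-like graphs. We study two correlated random geometric graphs of constant mean degree on a torus of fixed dimension $d\ge2$. They share an arbitrarily small constant fraction of their nodes, the shared nodes are moved by bounded random noise, and no positions are observed. We prove two results. 1)~The threshold for matching a positive fraction of the nodes is the percolation threshold of a \emph{single} graph. Above it, an almost linear-time algorithm succeeds with no seeds, even if the common subgraph has only small components. Below it, every algorithm fails with a vanishing fraction of seeds. 2)~Above the threshold, for all but countably many seed fractions, a constant-size pair-wise GNN comes arbitrarily close to the Bayes-optimal accuracy on all large graphs. The network can be learned by empirical risk minimization on graphs of constant size.
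\end{abstract}

\section{Introduction}\label{sec:intro}

Graph matching asks for the hidden correspondence between the nodes of two similar graphs. In the seeded version, some corresponding pairs are given in advance. Yu, Xu and Lin \cite{YXL} asked whether one can learn a matching rule that needs few seeds and transfers to unseen graphs. They proposed SeedGNN, a network that keeps a state for each pair of nodes, and tested it on random graphs, social networks and meshes of deformable shapes. Their analysis treats a two-layer model on correlated \ER{} graphs.

Meshes lie outside this analysis and most of the related theory. Their degrees are small, their neighborhoods grow polynomially, and they are full of short cycles. Moreover, two meshes of one shape need not have a large connected subgraph in common, so a matching cannot always be grown along common edges. This leads to the following question.

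\emph{On sparse graphs drawn from a low-dimensional space, how many seeds does matching require, and can a network trained on small graphs use them as well as the best possible algorithm?}

We answer this question for correlated random geometric graphs in fixed dimension $d\ge 2$. Each graph joins the points of a Poisson process of constant intensity $\lambda$ that lie within unit distance. A constant fraction $s>0$ of the points is shared, up to a bounded random displacement. Let $\lambda_c$ be the intensity at which one such graph acquires a giant component.

Our first result (Theorem~\ref{thm:seedless}) locates the threshold for partial matching at $\lambda_c$, whatever the strength of the correlation. For $\lambda>\lambda_c$ and any $\gamma>0$, a seedless algorithm running in time $n^{1+\gamma}$ matches a positive fraction of the nodes exactly. For true pairs that lie in both giant components, it finds the partner up to a number of hops that stays bounded in probability. For $\lambda<\lambda_c$, no algorithm matches a positive fraction with a vanishing fraction of seeds.

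This differs sharply from the \ER{} case, where partial matching is impossible unless the \emph{common} subgraph has a giant component \cite{GML}. Here the common subgraph has no giant component when $s\lambda<\lambda_c$, and matching still succeeds.

Our second result (Theorem~\ref{thm:learn}) concerns a constant seed fraction $\theta$ and $\lambda>\lambda_c$. For all but countably many $\theta$, the Bayes-optimal accuracy converges. A constant-size pair-wise GNN with random node tags, chosen by empirical risk minimization on constant-size graphs, attains this limit up to any prescribed error on all larger graphs. The benchmark is an algorithm that knows the model, sees both graphs entirely, and has unlimited time.

Each result rests on one idea. The first is to compare \emph{density fluctuations} instead of edges. Shared points make the fluctuations of the two graphs correlated at every scale, and hop distance tells us approximately where to look. The difficulty is that hop distance itself depends on these fluctuations. We remove this bias by measuring distance with one random subset of the nodes and density with the rest.

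The second idea is that \emph{spare seeds can pay for missing geometry}. If the graph came cut along a grid of large cubes, the cubes would be independent and a local rule would be optimal. The grid is hidden, but the cut has a short description. A local algorithm can therefore try all cuts and select one by validation on held-out seeds.

\section{Further Related Work}\label{sec:related}

\paragraph{\ER{} Graphs}
For sparse \ER{} graphs, efficient seedless algorithms are known when the squared correlation exceeds Otter's constant \cite{MWXY,CWY}, and there is low-degree evidence of hardness below it \cite{DDL}. Mossel and Xu \cite{MX} use large neighborhoods to reduce the number of seeds. In our model the statistical and computational thresholds for partial matching coincide.

\paragraph{Geometric Models}
Wang, Wu, Xu and Yolou \cite{WWXY} and Gong and Li \cite{GL} match low-dimensional point clouds from complete weighted graphs under vanishing noise. R\'acz and Sridhar \cite{RS} give information-theoretic guarantees for subsampled geometric graphs through the $k$-core of the common subgraph. Huang, Jiao, Li and Li \cite{HJLL} achieve exact matching in polynomial time at every constant correlation, for dense graphs of at least polylogarithmic dimension. They leave fixed dimension with binary observations open. We treat fixed dimension at constant mean degree, where isolated nodes rule out exact matching. We do not treat their dense regime.

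\paragraph{Local Algorithms and Size Generalization}
The closest precedent for Theorem~\ref{thm:learn} is due to El Alaoui and Montanari \cite{EM}. They show that a little side information makes local algorithms optimal for estimating labels on a \emph{known} amenable graph. In our problem the geometry that gives conditional independence is hidden, and a node has order $n$ possible partners. That local statistics govern size generalization is known \cite{YFMCM,LW}, as is the expressive power of random node features \cite{SYK,ACGL}. The new point is the comparison with all algorithms.

\paragraph{Origins of the Techniques}
Our test adapts the block-majority test of Holden, Pemantle, Peres and Zhai \cite{HPPZ} for aligning strings under deletions. The percolation inputs come from \cite{PP,Pen,YCG} and the argument of Burton and Keane \cite{BK}. The validation lemma is a standard Occam-type bound, and the local partition follows \cite{CKR}.

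\section{Problem Definition}\label{sec:problem}

Fix $d\ge2$, $\lambda>0$, $s\in(0,1]$, and a probability law $\nu$ on $\R^d$ supported within distance $R_0<\infty$ of the origin. Let $\T_n$ be the flat cubic torus of volume $n$. We draw three independent Poisson processes of \emph{individuals} on $\T_n$.
\begin{itemize}[noitemsep]
\item Shared individuals have intensity $s\lambda$. One \emph{based} at $x$ gives a node of $\G_1$ at $x$ and a node of $\G_2$ at $x+\xi$, where $\xi\sim\nu$ independently. These two nodes form a \emph{true pair}.
\item For each $k=1,2$, private individuals have intensity $(1-s)\lambda$. One based at $x$ gives a node of $\G_k$ at $x$.
\end{itemize}
Two nodes of $\G_k$ are adjacent if their distance is at most $1$. Thus each $\G_k$ is a random geometric graph of intensity $\lambda$. Each true pair is a \emph{seed} independently with probability $\theta$. The node sets $V_1$ and $V_2$ are numbered independently and uniformly at random.

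An estimator sees only the two numbered graphs and the seeds. For each $i\in V_1$ it outputs a node $\hat\pi(i)\in V_2$ or abstains. It may be randomized and need not be injective. Its \emph{gain} is the number of $i$ for which $(i,\hat\pi(i))$ is a true pair. Its \emph{accuracy} is its expected gain divided by $s\lambda n$. Let $\opt_n(\theta)$ be the largest accuracy of any estimator.

Let $\vartheta(\lambda)$ be the probability that a point added to the random geometric graph on $\R^d$ lies in an infinite component, and let $\lambda_c=\inf\{\lambda:\vartheta(\lambda)>0\}$. We write $\K_k$ for the largest component of $\G_k$ and $\omega$ for the volume of the unit ball.

\section{The Proposed Methods}\label{sec:method}

The seedless algorithm has two modules, which we describe first. It assumes $\lambda>\lambda_c$ and has two small constant parameters $\varepsilon\le 1/10$ and $\gamma_0\le 1/(10d)$.

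\subsection{Signature Module}\label{sec:signature}

Fix $\delta>0$ with $\lambda_r:=(1-\delta)\lambda>\lambda_c$, and put $\lambda_b=\delta\lambda$. Color every node of both graphs independently, blue with probability $\delta$ and red otherwise. Let $D_k$ be the hop distance in the red subgraph of $\G_k$, and let $\C_k$ be the largest component of this subgraph.

For a scale $\ell\ge2$, consider the radii $t_a=\sqrt\ell\,(1+3\varepsilon)^a$, $a=0,\dots,N-1$, that are at most $\ell$. Their number satisfies $N\ge(\log\ell)/(6\varepsilon)$. For $u\in\C_k$ define
\begin{equation}\label{eq:F}
F_k(u,a)=\sum_{x:\ t_a\le D_k(u,x)<(1+\varepsilon)t_a}\big(\#\{\text{blue neighbors of }x\}-\lambda_b\omega\big).
\end{equation}
Let $\sigma_k(u,a)\in\{\pm1\}$ be its sign, with $+1$ at zero. A pair $(u,v)\in\C_1\times\C_2$ \emph{passes at scale $\ell$} if
\[
\frac1N\sum_a\sigma_1(u,a)\sigma_2(v,a)\ge\frac\kappa4,
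\]
where
\[
\kappa=\frac{s\delta c_1^2}{2c_2},\qquad c_1=\lambda_r\omega\,\vartheta(\lambda_r),\qquad c_2=\lambda_r\omega(1+\lambda_r\omega).
\]

\subsection{Propagation Module}\label{sec:propagation}

Use the scales $\ell_0=n^{\gamma_0}$ and $\ell_{j+1}=\sqrt{\ell_j}$, down to the last scale $\ell_J\ge2$. Stage $j$ assigns an estimate $v_j(u)\in\C_2$ to every $u\in\C_1$.

In stage $0$, traverse a spanning tree of $\C_1$. The candidates for the root are all nodes of $\C_2$. The candidates for any other node are those within $D_2$-distance $\ell_0^2$ of its parent's estimate. In stage $j\ge1$, the candidates for $u$ are those within $D_2$-distance $\ell_j^{5/2}$ of $v_{j-1}(u)$. In every stage, $v_j(u)$ is a candidate that passes with $u$ at scale $\ell_j$, or an arbitrary candidate if none passes.

Finally, for $i\in V_1$, let $u(i)$ be a node of $\C_1$ nearest to $i$ in $\G_1$, and output $\hat\pi(i)=v_J(u(i))$. Abstain if there is no such node.

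\subsection{Pair-wise Network and Training}\label{sec:network}

When seeds are available, form the \emph{glued graph} $Y$ on $V=V_1\sqcup V_2$. It has the edges of $\G_1$ and $\G_2$ and one link for each seed, and every node is marked with its side.

Give each node an independent uniform tag from a finite alphabet. For $(i,v)\in V_1\times V$, the input $S_0(i,v)$ encodes the side of $v$, the tag of $v$, and whether $v=i$. The layers compute
\[
S_{l+1}(i,v)=\phi_l\Big(S_l(i,v),\ \sum_{w\sim v\text{ in }Y}S_l(i,w)\Big),\qquad 0\le l<L,
\]
where each $\phi_l$ is a ReLU network and $S_L$ is a scalar. The output $\hat\pi(i)$ maximizes $S_L(i,v)$ over $v\in V_2$ within $L$ hops of $i$, with ties broken at random. A fixed network runs in expected time $O(n)$. Like SeedGNN, it keeps a state for each node-pair. Unlike SeedGNN, it runs on the glued graph, uses random tags, and has no assignment step.

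Let $\mathcal N_W$ be the finite set of networks with rational weights in which the depth, the number of neurons, the alphabet size, and the absolute values of all numerators and denominators are at most $W$. The training set consists of $T$ independent graph pairs of volume $n_0$, with their seeds and true pairs. Training returns a member of $\mathcal N_W$ with the largest total gain on this set.

\section{Theoretical Guarantees}\label{sec:theory}

Throughout, $d\ge2$, $\lambda$, $s>0$ and the boundedly supported law $\nu$ are fixed, and constants may depend on them. The proofs are in Appendices~\ref{app:seedless} and~\ref{app:learn}.

\begin{theorem}\label{thm:seedless}
\begin{enumerate}[label=(\alph*)]
\item Let $\lambda>\lambda_c$ and $\gamma,A>0$. For suitable $\varepsilon$ and $\gamma_0$, the seedless algorithm uses at most $n^{1+\gamma}$ arithmetic operations with probability $1-o(1)$, and there is a constant $C$ such that for all $t\ge1$,
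\begin{equation}\label{eq:tail}
\limsup_{n\to\infty}\frac1n\,\E\,\#\big\{\text{true pairs }(i,i')\in\K_1\times\K_2:\ \mathrm{dist}_{\G_2}(\hat\pi(i),i')>t\big\}\le Ct^{-A}.
\end{equation}
Here an abstention counts as infinite distance. The expected number of true pairs in $\K_1\times\K_2$ is at least $(s\lambda\vartheta(\lambda)^2-o(1))n$. For a large constant $t$, replacing $\hat\pi(i)$ by a uniform node within $t$ hops of it gives an accuracy bounded away from zero.
\item If $\lambda<\lambda_c$ and $\theta_n\to0$, then $\opt_n(\theta_n)\to0$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:learn}
Let $\lambda>\lambda_c$. There is a nondecreasing function $\alpha:(0,1]\to[0,1]$ with the following properties.
\begin{enumerate}[label=(\alph*)]
\item For every $\theta\in(0,1]$ and $\epsilon>0$ there are constants $W,n_0,T$ such that, with probability at least $1-\epsilon$ over training, the trained network has accuracy at least $\alpha(\theta)-\epsilon$ at every volume $n\ge n_0$.
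\item If $0\le\theta<\theta'\le1$, then $\limsup_n\opt_n(\theta)\le\alpha(\theta')$. Moreover, $\opt_n(\theta)\to\alpha(\theta)$ for all but countably many $\theta$.
\end{enumerate}
\end{theorem}

Even at an exceptional $\theta<1$, an arbitrarily small extra fraction of seeds lets the trained network compete with every algorithm. The two theorems together also give $\inf_{\theta>0}\alpha(\theta)>0$. Thus learned networks, of a size depending on $\theta$, keep a fixed positive accuracy however small the seed fraction is. Limitations are discussed in Appendix~\ref{app:limits}.

\begin{thebibliography}{99}\small
\bibitem{ACGL} R. Abboud, \.I. \.I. Ceylan, M. Grohe, T. Lukasiewicz. The surprising power of graph neural networks with random node initialization. IJCAI, 2021.
\bibitem{BK} R. M. Burton, M. Keane. Density and uniqueness in percolation. \emph{Comm. Math. Phys.} 121, 1989.
\bibitem{CKR} G. Calinescu, H. Karloff, Y. Rabani. Approximation algorithms for the 0-extension problem. SODA, 2001.
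\bibitem{CS} L. H. Y. Chen, Q.-M. Shao. Normal approximation under local dependence. \emph{Ann. Probab.} 32, 2004.
\bibitem{CWY} J. Cheng, Z. Wang, L. Ying. Near-quadratic error-free graph matching above Otter's threshold via approximate local tree correlation testing. arXiv:2611.02281.
\bibitem{DDL} J. Ding, H. Du, Z. Li. Low-degree hardness of detection for correlated \ER{} graphs. \emph{Ann. Statist.}, 2025.
\bibitem{EM} A. El Alaoui, A. Montanari. On the computational tractability of statistical estimation on amenable graphs. \emph{Probab. Theory Related Fields} 181, 2021.
\bibitem{GML} L. Ganassali, L. Massouli\'e, M. Lelarge. Impossibility of partial recovery in the graph alignment problem. COLT, 2021.
\bibitem{GL} S. Gong, Z. Li. The Umeyama algorithm for matching correlated Gaussian geometric models in the low-dimensional regime. Preprint, 2024.
\bibitem{HPPZ} N. Holden, R. Pemantle, Y. Peres, A. Zhai. Subpolynomial trace reconstruction for random strings and arbitrary deletion probability. \emph{Math. Stat. Learn.} 2, 2020.
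\bibitem{HJLL} D. Huang, A. Jiao, S. Li, Z. Li. Graph matching in random geometric graphs I: Efficient algorithms. arXiv:2610.16675.
\bibitem{Last} G. Last. Stochastic analysis for Poisson processes. In \emph{Stochastic Analysis for Poisson Point Processes}, Springer, 2016.
\bibitem{LP} G. Last, M. Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.
\bibitem{LW} T. Le, M. Weber. On sparse graph limits for neural combinatorial optimization. arXiv:2611.01069.
\bibitem{MWXY} C. Mao, Y. Wu, J. Xu, S. H. Yu. Random graph matching at Otter's threshold via counting chandeliers. STOC, 2023.
\bibitem{MX} E. Mossel, J. Xu. Seeded graph matching via large neighborhood statistics. SODA, 2019.
\bibitem{Pen} M. Penrose. \emph{Random Geometric Graphs}. Oxford University Press, 2003.
\bibitem{PP} M. Penrose, A. Pisztora. Large deviations for discrete and continuous percolation. \emph{Adv. Appl. Probab.} 28, 1996.
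\bibitem{RS} M. Z. R\'acz, A. Sridhar. Matching correlated inhomogeneous random graphs using the $k$-core estimator. ISIT, 2023.
\bibitem{SYK} R. Sato, M. Yamada, H. Kashima. Random features strengthen graph neural networks. SDM, 2021.
\bibitem{WWXY} H. Wang, Y. Wu, J. Xu, I. Yolou. Random graph matching in geometric models: the case of complete graphs. COLT, 2022.
\bibitem{YCG} C.-L. Yao, G. Chen, T.-D. Guo. Large deviations for the graph distance in supercritical continuum percolation. \emph{J. Appl. Probab.} 48, 2011.
\bibitem{YFMCM} G. Yehudai, E. Fetaya, E. Meirom, G. Chechik, H. Maron. From local structures to size generalization in graph neural networks. ICML, 2021.
\bibitem{YXL} L. Yu, J. Xu, X. Lin. SeedGNN: Graph neural network for supervised seeded graph matching. arXiv:2205.13679.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:seedless}}\label{app:seedless}

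\paragraph{Notation}
In the analysis we identify nodes with their positions, and $|x-y|$ is the torus distance. A node is \emph{$m$-long} if its component contains a node at distance more than $m$ from it. At scale $\ell$ we put $b=\ell^{1/4}$, and $b_j=\ell_j^{1/4}$. Constants $c,C$ may change from line to line.

We use two published facts about the random geometric graph on $\R^d$, $d\ge2$, at any intensity above $\lambda_c$. Its infinite component is unique, and $D$ denotes hop distance.
\begin{enumerate}[label=(P\arabic*)]
\item (\cite{PP}; see \cite[Chapter 10]{Pen}.) Let $\varphi=\varphi(S)\le S/2$ be increasing, with $\varphi/\log S\to\infty$. With probability at least $1-Ce^{-c\varphi}$, the subgraph induced on a cube of side $S$ has exactly one component of sup-norm diameter above $\varphi$, and this component comes within distance $1$ of every face.
\item (\cite{YCG}.) There is $\mu\ge1$ with the following property. Add nodes at $0$ and $x$. For each $\eta>0$, the probability that both lie in the infinite component and $|D(0,x)-\mu|x||>\eta|x|$ is at most $Ce^{-c|x|}$.
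\end{enumerate}

The theorem follows from three lemmas, which are proved in Section~\ref{app:post1}.

\begin{lemma}\label{lem:regular}
Consider a random geometric graph on $\T_n$ of fixed intensity above $\lambda_c$, with largest component $\C$. Fix $\eta,A'>0$. For $z\in\T_n$ and $2\le\ell\le n^{1/(10d)}$, the following hold within distance $\ell^3$ of $z$ with probability at least $1-C\ell^{-A'}$.
\begin{enumerate}[label=(R\arabic*),noitemsep]
\item A node is in $\C$ if and only if it is $b$-long.
\item Every point is within distance $b$ of a node of $\C$.
\item All $x,y\in\C$ satisfy $|D(x,y)-\mu|x-y||\le\eta|x-y|+Cb$.
\item Every unit ball contains at most $\ell$ nodes.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:test}
For each $A'>0$ there is $\varepsilon>0$ such that the following holds for all sufficiently large $\ell\le n^{1/(10d)}$ and all $z,z'\in\T_n$. Consider the pairs $(u,v)\in\C_1\times\C_2$ with $|u-z|\le2b$ and $|v-z'|\le2b$. With probability at least $1-\ell^{-A'}$, all of them pass at scale $\ell$ if $z=z'$, and none of them passes if $|z-z'|\ge3\ell$.
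\end{lemma}

\begin{lemma}\label{lem:symmetry}
Fix $M$, and call a component of $Y$ \emph{small} if it has at most $M$ nodes. Consider the true pairs whose ends lie in different components of $Y$, at least one of them small. The expected gain of any estimator on these pairs is $O(\sqrt n)$, uniformly in $\theta$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:seedless}(a)]
Fix a grid of $O(n)$ points, with spacing of constant order, such that every point of $\T_n$ is within distance $1$ of the grid. Choose $\gamma_0$ small, then $A'$ large, and then $\varepsilon$ by Lemma~\ref{lem:test}.

Call a grid point $z$ \emph{$j$-good} if two conditions hold at scale $\ell_j$. First, (R1)--(R4) hold at $z$ with $\eta=1$, for $\G_1$, $\G_2$ and their red subgraphs. Second, the conclusion of Lemma~\ref{lem:test} holds for $z$ and every grid point $z'$ within distance $\ell_j^3$ of $z$; for $j=0$ we require it for every grid point $z'$. For large $A'$, all grid points are $0$-good with probability $1-o(1)$, and we work on this event. For $j\ge1$, a given $z$ fails to be $j$-good with probability at most $C\ell_j^{3d-A'}$.

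Suppose that $\ell_j$ is large, $z$ is $j$-good, and $u\in\C_1$ is within $2b_j$ of $z$. Then:
\begin{enumerate}[label=(\roman*),noitemsep]
\item some $v^*\in\C_2$ within $b_j$ of $z$ passes with $u$;
\item every $v$ that passes with $u$ and lies within $\ell_j^3/2$ of $z$ (anywhere, if $j=0$) lies within $4\ell_j$ of $z$.
\end{enumerate}

\emph{Stage 0.} We claim that every $u$ has a passing candidate. For the root this is (i). For another node $u$, let $z$ be a nearest grid point. By induction and (ii), the parent's estimate is within $4\ell_0$ of $z$. By (R3), its $D_2$-distance to $v^*$ is at most $C\ell_0\le\ell_0^2$, so $v^*$ is a candidate. This proves the claim. By (ii), $|v_0(u)-z|\le4\ell_0$ for every grid point $z$ within $2b_0$ of $u$.

\emph{Later stages.} Let $t$ be a large constant and choose $j$ with $t^{1/4}<\ell_j\le t^{1/2}$. Let $(i,i')\in\K_1\times\K_2$ be a true pair and $z$ a grid point nearest to $i$. Suppose that $z$ is $j'$-good for all $j'\le j+1$.

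By (R1)--(R3) at scale $\ell_{j+1}$, some node of $\C_1$ is within $Cb_{j+1}\le b_j$ hops of $i$. Hence $u=u(i)$ is within $2b_j$ of $z$. Let $1\le j'\le j$, and assume $|v_{j'-1}(u)-z|\le4\ell_{j'-1}=4\ell_{j'}^2$. By (R3), the node $v^*$ of (i) is a candidate in stage $j'$. All candidates are within $4\ell_{j'}^2+\ell_{j'}^{5/2}\le\ell_{j'}^3/2$ of $z$. So (ii) gives $|v_{j'}(u)-z|\le4\ell_{j'}$.

By induction $|v_j(u)-z|\le4\ell_j$. By (R1) and (R3), $v_j(u)$ is then within $C\ell_j$ hops of $i'$ in $\G_2$. The remaining stages move the estimate by at most $\sum_{j'>j}\ell_{j'}^{5/2}\le C\ell_j^{5/4}$ hops. The final error is therefore at most $\ell_j^2\le t$.

Since $\ell_{j+1}>t^{1/8}$, our assumptions on $z$ fail with probability at most $Ct^{-(A'-3d)/8}+o(1)$. The number of nodes within distance $1$ of $z$ has bounded second moment. Cauchy--Schwarz and summation over $z$ give \eqref{eq:tail} when $A'\ge16A+3d$.

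\emph{Running time.} By (R4), every hop ball of radius $\ell_0^2$ has $\ell_0^{O(d)}$ nodes and edges. Only the root is compared with all of $\C_2$, and there are $O(\log\log n)$ stages. The total work is $n\ell_0^{O(d)}\le n^{1+\gamma}$ for small $\gamma_0$.

\emph{Exact matches.} Add a shared individual at a given point. The events that its two nodes are $b_0$-long are increasing, and each has probability at least $\vartheta(\lambda)$. The Harris inequality and the Mecke formula \cite{LP}, together with (R1), give the stated number of true pairs in $\K_1\times\K_2$.

Choose $t$ so that the bound in \eqref{eq:tail} is at most $s\lambda\vartheta(\lambda)^2/4$. Next choose $\Delta$ so that the expected number of nodes of $\G_2$ with more than $\Delta$ nodes within $2t$ hops is at most $s\lambda\vartheta(\lambda)^2n/4$. The random guess is correct with probability at least $1/\Delta$ on each remaining pair. The accuracy is thus at least $\vartheta(\lambda)^2/(2\Delta)-o(1)$.
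\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:seedless}(b)]
Since $\vartheta(\lambda)=0$, the limiting density of nodes in $\G_1$-components of size above $M$ tends to $0$ as $M\to\infty$. The $\G_1$-components of size at most $M$ that contain a seed hold at most $M\theta_ns\lambda n=o(n)$ nodes in expectation. Every other node of $\G_1$ lies in a small component of $Y$ that contains no node of $\G_2$. Lemma~\ref{lem:symmetry} applies to these nodes. Let $n\to\infty$ and then $M\to\infty$.
\end{proof}

\subsection{Postponed Proofs}\label{app:post1}

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
We may assume that $\ell$ is large. Work first in $\R^d$, with the infinite component in place of $\C$. Around a lattice point $y$, apply (P1) to the concentric cubes of sides $S_k=2^kb/(2\sqrt d)$, $k\ge0$, with $\varphi=S_k/10$. All these events hold with probability at least $1-Ce^{-cb}$. The distinguished components are then nested, so the first lies in the infinite component. A $b$-long node within $\sqrt d$ of $y$ has a path leaving the first cube, so it belongs to that component. A union bound over $y$ gives (R1) and (R2) within distance $2\ell^3$ of $z$.

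For pairs at distance at least $b$, (R3) follows from (P2) and the Mecke formula. For a closer pair $x,y$, use (R2) to find a third node of the infinite component at distance between $2b$ and $4b$ from $x$, and go through it. A Poisson tail bound gives (R4). The total failure probability is at most $C\ell^{C}e^{-cb}$.

Put $\ell_*=n^{1/(10d)}$ and $b_*=\ell_*^{1/4}$. On the event above, (R1)--(R4) also hold with the set of $b_*$-long nodes in place of $\C$. In this form they depend only on nodes within distance $C\ell^3+b_*+1=o(n^{1/d})$ of $z$, so the probability bound holds on $\T_n$.

Apply this at scale $\ell_*$ at all points of a grid. Except with probability smaller than any power of $1/n$, the $b_*$-long nodes form one component of size at least $cn/b_*^d>\sqrt n$. Every other component then has at most $Cb_*^d\ell_*<\sqrt n$ nodes. So the $b_*$-long nodes form $\C$.
\end{proof}

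\begin{proof}[Proof of Lemma~\ref{lem:test}]
In this proof, ``long'' and $\mu$ refer to the red graphs. We first study ideal signatures, which use the hidden positions, and then compare them with the real ones. The constants are chosen in the order $\varepsilon$, $\tau$, and then $\eta$ and $m$. All $o(1)$ terms are as $\ell\to\infty$, uniformly in $a$, $z$ and $n$.

\emph{Step 1: ideal statistics are correlated.} Let
\[
U_a=\{y:\ t_a\le\mu|y-z|<(1+\varepsilon)t_a\}.
\]
Define $\bar F_k(z,a)$ as in \eqref{eq:F}, but summing over the $m$-long red nodes of $\G_k$ in $U_a$. Let $\bar\sigma_k(z,a)$ be its sign, and let $f_k(y)$ count these nodes within distance $1$ of $y$. Then
\[
\bar F_k(z,a)=\sum_{y\text{ blue in }\G_k}f_k(y)-\lambda_b\int f_k .
\]
Within one graph the red and blue nodes are independent Poisson processes. So $\bar F_k$ has mean zero and variance $\lambda_b\int\E f_k^2$. We have $\E f_k(y)^2\le c_2$ everywhere, and $\E f_k(y)\ge c_1$ when the unit ball around $y$ lies in $U_a$. The width of $U_a$ tends to infinity, so
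\begin{equation}\label{eq:var}
\lambda_bc_1^2-o(1)\le\frac{\operatorname{Var}\bar F_k(z,a)}{|U_a|}\le\lambda_bc_2+o(1).
\end{equation}

Regard the individuals, with their types, displacements and colors, as one marked Poisson process of intensity measure $\Lambda$. Put $g_k(e)=f_k(y)$ if the individual $e$ has a blue node at $y$ in $\G_k$, and $g_k(e)=0$ otherwise. An individual with a blue node in $\G_k$ does not affect $f_k$. Hence $\bar F_k$ is the Kabanov--Skorohod integral of $g_k$. The isometry for this integral \cite{Last} reads
\[
\E[\bar F_1\bar F_2]=\int\E[g_1(e)g_2(e)]\,\Lambda(de)+\iint\E[\nabla_{e'}g_1(e)\,\nabla_eg_2(e')]\,\Lambda(de)\Lambda(de'),
\]
where $\nabla_e$ is the change caused by adding $e$. It applies because the $g_k$ have bounded support and are dominated by Poisson counts.

Adding an individual can only increase $f_1$ and $f_2$. So the second term is nonnegative, and the Harris inequality applies to the first:
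\[
\E[\bar F_1\bar F_2]\ge s\lambda\delta^2\iint\E f_1(y)\,\E f_2(y+\xi)\,\nu(d\xi)\,dy\ge(s\lambda\delta^2c_1^2-o(1))|U_a|.
\]
By \eqref{eq:var}, the correlation of $\bar F_1(z,a)$ and $\bar F_2(z,a)$ is at least $2\kappa-o(1)$. Note that $\kappa$ does not depend on $\varepsilon$ or $m$.

\emph{Step 2: the ideal test works.} The pair $(\bar F_1,\bar F_2)$ is a sum over $O(|U_a|)$ unit cubes of terms with bounded third moments and bounded range of dependence. By the central limit theorem for such sums \cite{CS}, its subsequential limits after standardization are jointly Gaussian. Centered Gaussians of correlation $\rho$ have sign correlation $(2/\pi)\arcsin\rho$. Hence, for fixed $\tau>0$ and large $\ell$,
\begin{equation}\label{eq:signs}
\E[\bar\sigma_1(z,a)\bar\sigma_2(z,a)]\ge\frac\kappa2,\qquad
\E\bar\sigma_k(z,a)=o(1),\qquad
\PP\big(|\bar F_k|\le\tau|U_a|^{1/2}\big)\le C_0\tau,
\end{equation}
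where $C_0=1/(c_1\sqrt{\lambda_b})$.

The gaps between the annuli tend to infinity, so different values of $a$ use disjoint sets of individuals. If $|z-z'|\ge3\ell$, the annuli around $z$ and around $z'$ also use disjoint sets. In both cases of the lemma, the products $\bar\sigma_1(z,a)\bar\sigma_2(z',a)$ are therefore independent over $a$. By Hoeffding's inequality, except with probability $e^{-\kappa^2N/512}$,
\begin{equation}\label{eq:ideal}
\frac1N\sum_a\bar\sigma_1(z,a)\bar\sigma_2(z',a)\
\begin{cases}\ge3\kappa/8&\text{if }z=z',\\ <\kappa/8&\text{if }|z-z'|\ge3\ell.\end{cases}
\end{equation}

\emph{Step 3: real and ideal signatures are close.} This step involves one graph, so we drop $k$. Take $\eta<\varepsilon/10$, and let $\mathcal R$ be the event of Lemma~\ref{lem:regular} for the red graph at $z$. Let $E_a$ consist of
\begin{itemize}[noitemsep]
\item the red nodes $x$ for which $\mu|x-z|$ is within $3\eta t_a$ of $t_a$ or of $(1+\varepsilon)t_a$, and
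\item the red nodes in $U_a$ that are $m$-long but not $b$-long.
\end{itemize}
On $\mathcal R$, take $u\in\C$ within $2b$ of $z$. A node $x\in\C$ that occurs in $F(u,a)$ or $\bar F(z,a)$ has $|x-z|\le2t_a$. By (R3) and $b=o(t_a)$, it satisfies $|D(u,x)-\mu|x-z||\le3\eta t_a$. With (R1), this shows that the index sets of the two sums differ only inside $E_a$.

Let $e_a(y)$ count the nodes of $E_a$ within distance $1$ of $y$, and put $H_a=\lambda_b\int e_a^2$. Condition on the red nodes, which determine $\mathcal R$ and both index sets. On $\mathcal R$, the differences $F(u,a)-\bar F(z,a)$ are centered sums over blue nodes in disjoint regions. They are thus conditionally independent over $a$, with variances at most $H_a$.

The variables $H_a$ are themselves independent, since they depend on red nodes in disjoint regions. For any $\zeta>0$ we can choose $\eta$ and $m$ so that $\E H_a\le\zeta|U_a|$ for large $\ell$. Indeed, the first part of $E_a$ lies in shells of volume $O(\eta/\varepsilon)|U_a|$. The contribution of the second part, per unit volume, is at most that of the $m$-long nodes in finite components in $\R^d$. This tends to zero as $m\to\infty$ by dominated convergence.

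If $\sigma(u,a)\ne\bar\sigma(z,a)$, then
\[
|\bar F(z,a)|\le\tau|U_a|^{1/2}\qquad\text{or}\qquad|F(u,a)-\bar F(z,a)|>\tau|U_a|^{1/2}.
\]
Fix a set $I$ of indices. By \eqref{eq:signs}, the first alternative holds throughout $I$ with probability at most $(C_0\tau)^{|I|}$. On $\mathcal R$ there are at most $\ell^{d+1}$ choices of $u$. By the conditional Chebyshev inequality, the probability that $\mathcal R$ holds and some $u$ satisfies the second alternative throughout $I$ is at most
\[
\ell^{d+1}\,\E\prod_{a\in I}\frac{H_a}{\tau^2|U_a|}\le\ell^{d+1}(\zeta/\tau^2)^{|I|}.
\]
Choose $\tau$ with $(C_0\tau)^{\kappa/64}\le1/(2e)$, and put $\zeta=C_0\tau^3$. Sum over the at most $2^N$ sets $I$ with $|I|\ge\kappa N/64$. Except with probability $2\ell^{d+1}e^{-N}+\PP(\mathcal R^c)$, every $u$ has at most $\kappa N/32$ signs that differ from the ideal ones.

Apply this to $\G_1$ at $z$ and to $\G_2$ at $z'$. The real test statistic then differs from the one in \eqref{eq:ideal} by at most $\kappa/8$, so the test decides as claimed. Since $N\ge(\log\ell)/(6\varepsilon)$, the total failure probability is at most $\ell^{-A'}$ for small $\varepsilon$ and large $\ell$.
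\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:symmetry}]
The numbering of the nodes is uniform, so the posterior law of the true pairs is invariant under side-preserving automorphisms of $Y$. There are boundedly many isomorphism types of small components. The types with at most $\sqrt n$ copies hold $O(\sqrt n)$ nodes, and we ignore pairs with an end there.

Take any other pair $(i,v)$ in different components, one of them small. Swap that component with any other copy that avoids the other end of the pair. This produces at least $\sqrt n-1$ pairs of equal posterior probability. They share an end, so at most one of them is true. Each thus has posterior probability at most $1/(\sqrt n-1)$. Summing over the at most $|V_1|$ output pairs completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:learn}}\label{app:learn}

\paragraph{Notation}
Give every node an independent uniform label in $[0,1]$, which we may split into several independent labels. Write $B_r(x)$ for the ball of $r$ hops in $Y$. A \emph{local rule} chooses $\hat\pi(i)$ in $B_r(i)$, or abstains, as a measurable isomorphism-equivariant function of the labeled ball, for some fixed $r$.

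Adjacent nodes of $Y$ are based within distance $R=1+2R_0$ of each other. So the accuracy of a local rule is the same for all large $n$. Let $\alpha(\theta)$ be the supremum of this accuracy over all local rules. It is nondecreasing, since a rule can discard seeds at random.

Let $Q$ be a cube of integer side $h$, and let $Y_Q$ be the subgraph of $Y$ induced by the nodes based in $Q$. Take a component of $\G_1\cap Q$ of largest sup-norm diameter, with ties broken by position. The \emph{core} of $Q$ is the component of $Y_Q$ containing it, and is empty if $\G_1\cap Q$ is. The rest of $Y_Q$ is the \emph{remainder}. The letter $H$ now denotes Shannon entropy.

We need four lemmas, which are proved in Section~\ref{app:post2}.

\begin{lemma}\label{lem:network}
For every local rule and $\epsilon>0$, some network in some $\mathcal N_W$ has accuracy at least that of the rule minus $\epsilon$, for all large $n$.
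\end{lemma}

\begin{lemma}\label{lem:small}
Fix $M$ and $\theta$. There is a local rule, abstaining outside small components, whose expected gain is within $O(\sqrt n)$ of the best possible on the true pairs that lie inside one small component.
\end{lemma}

\begin{lemma}\label{lem:core}
Let $\lambda>\lambda_c$ and $\theta>0$. Let $\rho_h(M)h^d$ be the expected number of nodes based in $Q$ that lie outside the core and in a component of $Y$ with more than $M$ nodes. Then $\lim_{M\to\infty}\limsup_{h\to\infty}\rho_h(M)=0$. Moreover, the isomorphism type of the remainder has entropy $o(h^d)$.
\end{lemma}

\begin{lemma}\label{lem:occam}
Fix a finite set of true pairs and a countable family of partial maps $f_w$, with gains $g(w)$ and positive weights $p(w)$ summing to one. Reveal each true pair independently with probability $q$, and let $X(w)$ count the revealed pairs that $f_w$ matches. For $\beta\in(0,1)$, let $\hat w$ maximize $\beta X(w)+\log p(w)$. Then for every $w^*$,
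\[
\E g(\hat w)\ge(1-\beta)g(w^*)-\frac{\log(1/p(w^*))}{\beta q}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:learn}(a)]
By Lemma~\ref{lem:network}, some $\mathcal N_W$ contains a network of accuracy at least $\alpha(\theta)-\epsilon/2$. The output of any member of $\mathcal N_W$ at $i$ depends only on $B_{2W}(i)$. So there is $n_0$ such that the accuracy of every member is the same for all $n\ge n_0$. The class is finite. By the law of large numbers, for large $T$ all training gains, divided by $Ts\lambda n_0$, are within $\epsilon/4$ of these accuracies with probability at least $1-\epsilon$. The claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learn}(b)]
Clearly $\liminf_n\opt_n(\theta)\ge\alpha(\theta)$. So the first assertion gives convergence at every continuity point of the monotone function $\alpha$ in $(0,1)$. To prove the first assertion we may assume $\theta>0$, since $\opt_n$ is nondecreasing.

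Put $q=(\theta'-\theta)/2$. Give each true pair three independent marks, called $0$, $1$ and $2$, with probabilities $\theta$, $q$ and $q$. A local rule with seeds at rate $\theta'$ can simulate the marked pairs by randomly assigning marks to its seeds. From now on, $Y$ contains only the links with mark $0$. Fix $M$, $h$ and $\beta\in(0,1)$. Tile $\T_n$ by cubes of side $h$, leaving a strip of volume $O(hn^{1-1/d})$.

Let $\Omega$ be an optimal estimator given $Y$. Let $g^*$ be its gain on the true pairs that lie inside a core. Let $g_{\rm sm}n$ be the expected gain of the rule in Lemma~\ref{lem:small}. Both ends of a true pair are based at the same point. So Lemmas~\ref{lem:symmetry} and~\ref{lem:small} give
\begin{equation}\label{eq:split}
s\lambda\,\opt_n(\theta)\le g_{\rm sm}+\frac{\E g^*}{n}+\rho_h(M)+o(1).
\end{equation}

\emph{Step 1: a rule that sees one core.} Let $\Ob$ be the list of cores, indexed by their cubes, as abstract graphs with uniformly numbered nodes. Let $Z$ be the further information needed to rebuild $Y$. It consists of the isomorphism types of the remainders, the edges between different cubes, and all nodes and edges that touch the strip. To list edges, identify each remainder with a fixed representative of its type.

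The remainders have entropy $o(h^d)$ per cube by Lemma~\ref{lem:core}. The number of edges between two adjacent cubes has second moment $O(h^{2d-2})$. Each such edge is specified by two node numbers within these cubes. By Cauchy--Schwarz, these edges contribute entropy $O(h^{d-1}\log h)$ per cube. In the same way, the strip contributes $O(hn^{1-1/d}\log n)$. Hence
\[
\chi_h:=\limsup_{n\to\infty}\frac{H(Z\mid\Ob)}{n}\longrightarrow0\qquad\text{as }h\to\infty.
\]

For each possible value $w$ of $Z$, define $f_w$ as follows. Rebuild the graph from $(\Ob,w)$, renumber it at random, run $\Omega$, and keep the output pairs that lie inside a core. For $w=Z$, the gain has the law of $g^*$. Condition on everything except mark $1$, and apply Lemma~\ref{lem:occam} to that mark, with $p(w)=\PP(Z=w\mid\Ob)$ and $w^*=Z$. We obtain an estimator that sees only $\Ob$ and the mark-$1$ pairs inside cores. Its expected gain is at least $(1-\beta)\E g^*-H(Z\mid\Ob)/(\beta q)$.

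The cubes are independent and identically distributed. So with this information it is optimal to give each node its most likely partner in its own core, given only that core and its mark-$1$ pairs. Call this rule $\Psi$, and let it abstain on inputs of probability zero. It does not depend on $n$. If $\Gamma h^d$ is its expected gain in one cube, then
\begin{equation}\label{eq:step1}
\Gamma\ge(1-\beta)\limsup_{n\to\infty}\frac{\E g^*}{n}-\frac{\chi_h}{\beta q}.
\end{equation}

\emph{Step 2: a local partition.} Each node $x$ chooses the node with the largest label in $B_r(x)$. The nodes with the same choice form a \emph{piece}. The piece of $x$ is determined by $B_{3r}(x)$. Adjacent nodes $x,y$ are separated only if the largest label in $B_r(x)\cup B_r(y)$ lies outside $B_r(x)\cap B_r(y)$. Given $Y$, this has probability at most
\[
1-\frac{|B_{r-1}(x)|}{|B_{r+1}(x)|}\le\log\frac{|B_{r+1}(x)|}{|B_{r-1}(x)|}.
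\]
In the model on $\R^d$, put $\psi(r)=\E\sum_x\deg(x)\log|B_r(x)|$, summed over the nodes based in a unit cube. All nodes of $B_r(x)$ are based within distance $Rr$ of the base of $x$, so $\psi(r)=O(\log r)$. Thus $\psi(r+1)-\psi(r-1)$ is arbitrarily small for suitable $r$. This difference bounds the expected number of separated edges per unit volume.

Cores are connected. By Cauchy--Schwarz, we can therefore fix $r$ so that the expected number of nodes per cube in cores that meet more than one piece is at most $1$.

\emph{Step 3: finding the cubes by validation.} We now define the local rule. In small components, use the rule of Lemma~\ref{lem:small}. In any other component, treat each piece $P$ separately. Let $E(P)$ be its set of induced edges. For $w\subseteq E(P)$, let $f_w$ delete the edges of $w$ and apply $\Psi$ to each resulting component of $P$, numbered by fresh labels. Put
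\[
p(w)=h^{-|w|}(1-1/h)^{|E(P)|-|w|},
\]
select $\hat w$ as in Lemma~\ref{lem:occam} using mark $2$, and output $f_{\hat w}$. This is a local rule.

Condition on everything except mark $2$. Let $w^*$ be the set of edges of $P$ whose ends are not based in a common cube. Then $\log(1/p(w^*))\le|w^*|\log h+2|E(P)|/h$. Summed over the pieces, this has expectation at most $Cn(\log h)/h+o(n)$.

Every core contained in $P$ is a component of $P$ after deleting $w^*$, so $f_{w^*}$ applies $\Psi$ to it. A core inside a small component has at most $M$ nodes. By Step 2, the total expected gain of the maps $f_{w^*}$ is at least $(\Gamma-(M+1)h^{-d})n-o(n)$. Lemma~\ref{lem:occam} now gives
\begin{equation}\label{eq:step3}
s\lambda\,\alpha(\theta')\ge g_{\rm sm}+(1-\beta)\Gamma-\frac{M+1}{h^d}-\frac{C\log h}{\beta qh}.
\end{equation}
Combining \eqref{eq:split}--\eqref{eq:step3} with $\E g^*\le s\lambda n$, we get
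\[
s\lambda\Big(\limsup_n\opt_n(\theta)-\alpha(\theta')\Big)\le2\beta s\lambda+\rho_h(M)+\frac{M+1}{h^d}+\frac{\chi_h+C(\log h)/h}{\beta q}.
\]
Let $h\to\infty$, then $M\to\infty$, and then $\beta\to0$.
\end{proof}

\subsection{Postponed Proofs}\label{app:post2}

\begin{proof}[Proof of Lemma~\ref{lem:network}]
Let the rule have radius $r$, and put $L=2r+1$. Choose $\Delta$ so that $|B_{2L}(i)|\le\Delta$ for all but a small density of nodes $i$. Let the tag of a node be a long initial segment of the binary digits of its label. For all but a small density of $i$, the tags in $B_{2L}(i)$ are then distinct.

Replace the output of the rule by its most likely value given the tagged ball, with ties broken by tags. There are finitely many ball shapes of size at most $\Delta$. By martingale convergence, this changes the output only for a small density of $i$.

Let $S_l(i,v)$ be a one-hot code of the depth-$l$ tree of walks from $v$, annotated with the inputs. When all degrees involved are at most $\Delta$, each update is a function on a finite set of integer vectors. A ReLU network with rational weights can implement it exactly.

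When the tags are distinct, the depth-$L$ tree determines $B_{2r}(v)$ and the position of $i$ in it, if any. It therefore determines whether $v\in B_r(i)$ and, if so, the tagged ball $B_r(i)$. The last layer outputs $1$ if $v$ is the chosen node and $0$ otherwise.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:small}]
Fix a representative of each isomorphism type $\tau$ of small component. Identify each copy with it by an independent uniform isomorphism. Let $N_{\tau,x,y}$ count the copies in which $(x,y)$ is a true pair.

Permuting the copies is an automorphism of $Y$, so $(x,y)$ has the same posterior probability in every copy. The expected gain of any estimator inside small components is thus at most $\sum_{\tau,x}\E\max_yN_{\tau,x,y}$. Each count is a sum of finite-range terms and has variance $O(n)$. So this bound equals $\sum_{\tau,x}\max_y\E N_{\tau,x,y}+O(\sqrt n)$.

The maximizing $y$ does not depend on $n$ for large $n$. The local rule that identifies its component with $\tau$ at random and outputs this $y$ attains the last sum.
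\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:core}]
Both quantities are local, so we work in $\R^d$.

\emph{Uniqueness.} We first show that $Y$ has one infinite component, following \cite{BK}. By ergodicity, the number $K\ge1$ of infinite components is almost surely constant. Suppose $K\ge2$. Some cube $B$ meets $\min(K,3)$ of them with positive probability. Let $B'$ be $B$ enlarged by $R_0+1$ in each direction, and add an independent Poisson process of seed individuals based in $B'$. Since $s\theta>0$, the resulting law is absolutely continuous with respect to the original one.

With positive probability, the new nodes of each graph are $1/4$-dense in $B$, and those of $\G_1$ are $1/4$-dense in $B'$. They then form a connected set adjacent to every node in $B$. If $K<\infty$, this lowers the number of infinite components, which is a contradiction.

If $K=\infty$, then with positive probability some connected set of nodes based in $B'$ is a trifurcation: deleting it splits its component into at least three infinite parts. By stationarity, a cube of side $S$ contains $\Omega(S^d)$ disjoint such sets in expectation. Contract each set to a node. The Burton--Keane count bounds their number by the number of nodes based near the boundary of the cube, which has expectation $O(S^{d-1})$. This is again a contradiction.

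\emph{The core.} By uniqueness, each node of the infinite component of $Y$ has a path to the infinite component of $\G_1$. For all but a density $o(1)$ of these nodes, as $h\to\infty$, there is such a path whose nodes are based within $\sqrt h$ of the base of its first node.

Suppose also that the first node is based at least $4\sqrt h$ from the boundary of $Q$. Then the path lies in $Y_Q$ and ends in a component of $\G_1\cap Q$ of sup-norm diameter above $\sqrt h$. By (P1) with $\varphi=\sqrt h$, there is only one such component with probability $1-o(1)$, and then the node is in the core. Hence $\limsup_h\rho_h(M)$ is at most the density of nodes in finite components of size above $M$. This tends to zero as $M\to\infty$.

\emph{The remainder.} Its components of size at most $M$ are described by boundedly many counts, of total entropy $O_M(\log h)$. Let $U$ be the set of its other nodes, so that $\E|U|\le\rho_h(M)h^d$.

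Divide $Q$ into unit cubes, and number the nodes based in each. For a unit cube $z$, let $n_z$ count the nodes based in the unit cubes within distance $R$ of $z$. Define a record $I_z$, which is blank if no node of $U$ is based in $z$. Otherwise it lists the node counts of these nearby cubes and, for each node based in $z$, its side, its neighbors in $Y_Q$, and whether it is in $U$. The records determine the graph induced on $U$.

A nonblank record has a prefix code of length at most $Cn_z^2$. Let $p_z$ be the probability that $I_z$ is not blank. The binary entropy of $p_z$ is at most $C\sqrt{p_z}$, so Cauchy--Schwarz gives
\[
H(I_z)\le C\sqrt{p_z}+C\sqrt{p_z\,\E n_z^4}\le C\sqrt{p_z}.
\]
Since $\sum_zp_z\le\E|U|$, we get $\sum_zH(I_z)\le Ch^d\sqrt{\rho_h(M)}$, with $C$ independent of $M$ and $h$. Divide by $h^d$, and let $h\to\infty$ and then $M\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:occam}]
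A maximizer exists because $X$ is bounded and $p$ is summable. Put $q'=q(e^\beta-1)$. Since $X(w)$ is binomial with parameters $g(w)$ and $q$, we have $\E e^{\beta X(w)-q'g(w)}\le1$. By Jensen's inequality,
\[
\E\big[\beta X(\hat w)+\log p(\hat w)-q'g(\hat w)\big]\le\log\E\sum_wp(w)e^{\beta X(w)-q'g(w)}\le0.
\]
By the choice of $\hat w$, it follows that $q'\,\E g(\hat w)\ge\beta q\,g(w^*)+\log p(w^*)$. Finally, use $q'\ge\beta q$ and $\beta q/q'\ge1-\beta$.
\end{proof}

\section{Limitations}\label{app:limits}

1) The noise consists of resampled nodes and bounded displacements on a flat torus. We do not treat independent edge deletions, curved surfaces, or the critical intensity $\lambda=\lambda_c$. 2) The seedless algorithm attains the optimal threshold, but we do not show that its accuracy equals $\opt_n(0)$. 3) Theorem~\ref{thm:learn} gives no explicit bounds on $W$, $n_0$ or $T$, and it allows countably many exceptional seed fractions. It concerns exact empirical risk minimization for the network of Section~\ref{sec:network}. Whether gradient descent on the original SeedGNN reaches the same accuracy remains open.

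\end{document}
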